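\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{paralist}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{question}{Question}

\newcommand{\Rplus}{\mathbb{R}_+}
\newcommand{\universe}{\mathcal{U}}
\newcommand{\hose}{\mathcal{H}}
\newcommand{\tspan}{\mathcal{E}}
\newcommand{\DYN}{\mathrm{DYN}}
\newcommand{\MPR}{\mathrm{MPR}}
\newcommand{\SPR}{\mathrm{SPR}}
\newcommand{\HH}{\mathrm{HH}}
\newcommand{\Exp}{\mathbb{E}}
\DeclareMathOperator{\emd}{emd}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{A note on the networks where hierarchical hubbing\\ matches dynamic routing}
\author{Claude}
\date{Autonomous unpublished manuscript}
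\maketitle

\begin{abstract}
In robust network design, a routing that reacts to the traffic can be cheaper than one fixed in advance.
For \emph{tree universes}, which consist of the demands routable on a capacitated tree, Olver showed that hierarchical hubbing cannot be improved upon if the network is also a tree.
We ask which other networks behave in this way, and give a complete answer.
For an undirected network with given positive edge costs, in which terminals may share nodes, three conditions are equivalent:
dynamic routing is no cheaper than multipath oblivious routing for any tree universe;
it is no cheaper than hierarchical hubbing for any tree universe;
and the network metric is modular, with orbit graphs that are bipartite Helly and contain no $K_{3,3}$.
The last condition can be tested in polynomial time.
The Generalized VPN Conjecture therefore holds on all these networks.
Along the way we prove that the minimum $0$-extension value is additive over the summands of any finite modular metric, with no orientability assumption.
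\end{abstract}

\section{Introduction}

\subsection{Robust network design}

Capacity usually has to be bought before the traffic is known.
\emph{Robust network design} (RND), as formulated by Ben-Ameur and Kerivin~\cite{BK03}, models this as follows.

A \emph{network} is a connected undirected graph $G=(V,E)$ with a cost $c(e)>0$ per unit of capacity on each edge.
Its shortest path metric is denoted by $d$.
There is a finite set $W$ of \emph{terminals}, each located at a node.
Several terminals may share a node, and in expressions such as $d(i,j)$ a terminal stands for its location.
A \emph{universe} is a polytope $\universe\subset\Rplus^{\binom W2}$ of traffic patterns.
The goal is to reserve capacities $u:E\to\Rplus$, of least cost $c\cdot u$, within which every $D\in\universe$ can be routed.

The optimal cost depends on the routing model.
\begin{itemize}
\item In \emph{dynamic} routing, each $D\in\universe$ is routed by its own fractional multicommodity flow. We call the optimal cost $\DYN$.
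\item In \emph{multipath oblivious} routing, a unit flow $x_{ij}$ is fixed for each pair of terminals, and we require $\sum_{\{i,j\}}D_{ij}x_{ij}(e)\le u(e)$ for all $e\in E$ and $D\in\universe$. We call the optimal cost $\MPR$.
\item In \emph{single-path oblivious} routing, each $x_{ij}$ must in addition follow one path. We call the optimal cost $\SPR$.
\end{itemize}
If the ends of an edge are joined by another path that costs no more, the edge can be deleted without changing $d$ or any optimal cost.
We assume throughout that this has been done, so that every edge is the unique shortest path between its ends.

\subsection{Tree universes and hierarchical hubbing}

Let $T^b$ be a tree with leaf set $W$ and nonnegative edge capacities $b$.
The \emph{tree universe} $\universe(T^b)$, introduced by Olver and Shepherd~\cite{OS10}, is the set of traffic patterns that fit on $T^b$.
RND for these universes is the \emph{generalized VPN problem}.
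Stars give the symmetric \emph{hose model}~\cite{FST97,DGG99}, where the only constraints are bounds $b_i$ on the total traffic at each terminal.

A \emph{placement} is a map $\phi:V(T)\to V$ sending each terminal to its location.
If for each edge $vw$ of $T$ we lay a cable of capacity $b(vw)$ along a shortest $\phi(v)$-$\phi(w)$ path, then all of $\universe(T^b)$ can be routed obliviously through the cables.
Such a solution is a \emph{$T$-hubbing}, and a cheapest one can be found in polynomial time~\cite{OS10}.
A general \emph{hierarchical hubbing}~\cite{FSTW13} is built in the same way from any capacitated tree that can carry the universe.
Writing $\HH$ for the cost of the best one, we have
\begin{equation}\label{eq:chain}
\DYN\le\MPR\le\SPR\le\HH .
\end{equation}

Olver~\cite{O14} proved that $\HH$ is always attained by a $T$-hubbing.
His argument rests on the case where $G$ is a tree.
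There he constructs a $T$-hubbing whose capacity on each edge equals the largest demand across that edge.
No routing of any kind can use less, so on a tree network the whole of~\eqref{eq:chain} collapses.
This does not happen in general.
On a triangle with unit costs and unit hoses, capacity $\frac12$ on each edge suffices for dynamic routing, whereas $\HH=2$.

\begin{question}
On which networks does $\DYN=\HH$ hold for every tree universe?
Are there further networks on which some other oblivious routing always matches $\DYN$?
\end{question}

Earlier comparisons of the routing models have mostly fixed the type of universe and let the network vary.
For the symmetric hose model, the two ends of~\eqref{eq:chain} are within a factor of two~\cite{GKK01}.
For asymmetric hoses, Goyal et al.~\cite{GOS11} show that $\MPR/\DYN$ can be $\Omega(\log|V|)$, and computing $\DYN$ is hard~\cite{COSS07}.
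Frangioni et al.~\cite{FPS11} give conditions on the universe under which $\DYN=\MPR$.
Here we fix the network instead.

\subsection{Modular networks}\label{sec:modular}

The answer uses some notions from metric graph theory.
A \emph{semimetric} is a metric in which distinct points may be at distance zero.
We write $I(x,y)=\{z: d(x,z)+d(z,y)=d(x,y)\}$.

\begin{definition}
A \textbf{median} of $x,y,z$ is a point of $I(x,y)\cap I(y,z)\cap I(x,z)$.
A semimetric is \textbf{modular} if every triple has at least one median.
A graph is modular if its metric with unit costs is.
\end{definition}

\begin{definition}
The \textbf{orbits} of $G$ are the classes of the finest partition of $E$ in which opposite edges of any $4$-cycle lie together.
For an orbit $Q$, the \textbf{orbit graph} $G_Q$ is the simple graph obtained by contracting all edges outside $Q$.
It always carries unit costs.
\end{definition}

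\begin{definition}\label{def:helly}
A modular graph is \textbf{bipartite Helly} if every set of nodes that are pairwise at distance two has a common neighbour.
\end{definition}

This is one of several equivalent descriptions of the absolute retracts of bipartite graphs~\cite{BDS87}.

Orbit graphs come from the study of \emph{minimum $0$-extension}, which is the problem of finding a cheapest placement when $T$ is replaced by an arbitrary capacitated graph.
Karzanov~\cite{K98} showed that, for unit costs, its metric relaxation is always exact if and only if $G$ is a \emph{frame}.
This means that all isometric subgraphs of $G$ are modular and that $G$ is \emph{orientable}: its edges can be directed so that opposite edges of each $4$-cycle point the same way.
Extending work of Chepoi~\cite{C96} on median metrics, he also showed that the problem splits over the orbit graphs of a modular metric when these are all frames~\cite{K04}.
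Hirai~\cite{H16} obtained this splitting for all orientable modular metrics.

These are the closest results to ours.
They are not phrased in terms of network design, but together with Lemma~\ref{lem:dual} below they give $\DYN=\HH$ on modular networks whose orbit graphs are frames.
We will see that the full class is larger, and that orientability plays no role in it.

\section{Dynamic routing for the generalized VPN problem}

Our main result answers both parts of the question.

\begin{theorem}\label{thm:main}
For a network $(G,c)$, the following are equivalent.
\begin{compactenum}[(a)]
\item $\DYN=\MPR$ for every tree universe and all terminal locations.
\item $\DYN=\HH$ for every tree universe and all terminal locations.
\item The metric $d$ is modular, and every orbit graph of $G$ is bipartite Helly and has no $K_{3,3}$ subgraph.
\end{compactenum}
Whether these conditions hold can be decided in polynomial time.
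\end{theorem}

So if oblivious routing of any sort always matches dynamic routing on a network, then hierarchical hubbing already does.

\begin{remark}\label{rem:examples}
In a tree, every orbit graph is a single edge.
The orbit graphs of a Cartesian product are those of its factors, so (c) is preserved by products.
It therefore holds for hypercubes, and for rectilinear grids of any dimension and spacing.
With unit costs, the two-level network $K_{m,n}$ satisfies (c) exactly when $\min\{m,n\}\le2$.
The graph $K_{3,3}$ minus an edge satisfies (c) too, although it is not orientable and $0$-extension on it is NP-hard~\cite{K98}.
\end{remark}

\subsection{Preliminaries}

Fix $T^b$ and the terminal locations. For a semimetric $\rho$ on $V$, let
\[
\lambda(\rho)=\max_{D\in\universe(T^b)}\sum_{\{i,j\}}D_{ij}\,\rho(i,j),
\qquad
\tau(\rho)=\min_{\phi}\sum_{vw\in E(T)}b(vw)\,\rho(\phi(v),\phi(w)),
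\]
where $\phi$ ranges over placements. Thus $\HH\le\tau(d)$.
Both functions are positively homogeneous, and $\lambda$ is subadditive.
The following is standard multicommodity flow duality.

\begin{lemma}\label{lem:dual}
$\DYN$ is the maximum of $\sum_k\lambda(\rho_k)$ over all finite families of semimetrics on $V$ with $\sum_k\rho_k\le d$.
\end{lemma}
\begin{proof}
If $u$ supports every pattern, then $\sum_e u(e)\rho_k(e)\ge\lambda(\rho_k)$ for each $k$. Summing gives $c\cdot u\ge\sum_k\lambda(\rho_k)$.

For the other direction, write $\DYN$ as a linear program with one multicommodity flow for each extreme point $D$ of the universe.
The dual chooses edge lengths $\ell_D\ge0$ with $\sum_D\ell_D\le c$ so as to maximize $\sum_D\sum_{\{i,j\}}D_{ij}\rho_D(i,j)$, where $\rho_D$ is the shortest path semimetric of $\ell_D$.
These semimetrics satisfy $\sum_D\rho_D\le d$, and the dual objective is at most $\sum_D\lambda(\rho_D)$.
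\end{proof}

One semimetric is not enough, even under (c).
With unit hoses at the four even corners of the $3$-cube, $\lambda(d)=4$, while the three coordinate cuts together show that $\DYN=\HH=6$.

Call a semimetric $\rho$ a \emph{summand} of $d$ if $d-\rho$ is also a semimetric.
Since both parts obey the triangle inequality, a summand satisfies
\begin{equation}\label{eq:between}
\rho(x,z)+\rho(z,y)=\rho(x,y)\qquad\text{whenever } z\in I(x,y).
\end{equation}
For an orbit $Q$, let $d_Q(x,y)$ be the least number of edges of $Q$ on an $x$-$y$ path. This is the distance between the images of $x$ and $y$ in $G_Q$.
The next lemma is due to Bandelt~\cite{B85} and Karzanov~\cite{K04}; we include the short proof.

\begin{lemma}\label{lem:orbits}
Suppose that $d$ is modular.
\begin{compactenum}[(i)]
\item Every shortest $x$-$y$ path has exactly $d_Q(x,y)$ edges in each orbit $Q$.
\item Every orbit graph is modular and bipartite.
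\item A summand $\rho$ of $d$ has a constant value $\rho_Q$ on the edges of each orbit $Q$, and $\rho=\sum_Q\rho_Qd_Q$. In particular, $d=\sum_Qc_Qd_Q$.
\end{compactenum}
\end{lemma}
\begin{proof}
For an edge $uv$ we have $I(u,v)=\{u,v\}$. Taking a median of $u$, $v$ and any node $r$ therefore gives
\begin{equation}\label{eq:edge}
|d(r,u)-d(r,v)|=d(u,v).
\end{equation}
It follows that $v\in I(u,w)$ whenever $u,w$ are distinct neighbours of $v$.

(i) Fix $r$. We show by induction on $d(r,v)$ that all shortest $r$-$v$ paths have the same number $n(v)$ of edges in $Q$.
Let two such paths end in different edges $uv$ and $wv$, and let $x$ be a median of $r,u,w$.
Then $v,x\in I(u,w)$ and $u,w\in I(v,x)$, which forces $d(u,x)=d(v,w)$ and $d(w,x)=d(u,v)$.
Any $z\in I(u,x)$ now has $d(z,v)-d(z,w)=d(z,u)-d(z,x)$, so $z\in\{u,x\}$ by~\eqref{eq:edge}.
Hence $ux$ is an edge, and so is $wx$ by symmetry.
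Opposite edges of the $4$-cycle $uvwx$ share an orbit, so by induction the two paths have the same count.
By~\eqref{eq:edge}, $n$ changes by one across edges of $Q$ and is constant across all other edges. Thus $n(v)=d_Q(r,v)$.

(ii) By (i), a median for $d$ is a median for $d_Q$. A modular graph is bipartite by~\eqref{eq:edge}.

(iii) In a $4$-cycle each node lies between its two neighbours, so by~\eqref{eq:between} opposite edges have equal $\rho$-length.
Now add up $\rho$ along a shortest path, using~\eqref{eq:between} and (i).
\end{proof}

\subsection{Main theorem}

Clearly (b) implies (a).
To show that (c) implies (b), we first prove $\tau=\lambda$ on each orbit graph, and then merge the optimal placements for the different orbits.
We finish by showing that (a) implies (c).

\paragraph*{A single orbit graph}

\begin{proposition}\label{prop:single}
Let $G$ be a bipartite Helly graph with unit costs, at least one edge and no $K_{3,3}$. Then $\tau(d)=\lambda(d)$ for every tree universe.
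\end{proposition}

For stars, this equality is the \emph{double-pairing property} of B\'en\'eteau et al.~\cite{BCCV}, who show that it holds only for bipartite Helly graphs, and not for all of them.
As in Karzanov's work on frames~\cite{K98}, we will go through the tight span of $d$.
Until the proposition is proved, $G$ is as in its statement, and $\chi:V\to\{0,1\}$ is a proper colouring of $G$.
We first recall how Definition~\ref{def:helly} extends to larger radii (cf.~\cite{BDS87}).

\begin{lemma}\label{lem:helly}
\begin{inparaenum}[(i)]
\item If the nodes of a nonempty set $S$ are pairwise at distance two, and all at distance $k\ge1$ from $z$, then they have a common neighbour at distance $k-1$ from $z$.

\item Let $s\in\{0,1\}$, $X\subseteq V$ and $r:X\to\mathbb Z_{\ge0}$. Suppose that $r(x)\equiv\chi(x)+s\pmod 2$ and $r(x)+r(y)\ge d(x,y)$ for all $x,y\in X$.
Then some node $v$ of colour $s$ has $d(v,x)\le r(x)$ for all $x\in X$.
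\end{inparaenum}
\end{lemma}
\begin{proof}
(i) We use induction on $k$, and then on $|S|$.
The cases $k=1$ and $|S|=1$ are trivial, and for $|S|=2$ we take a median.
Otherwise, choose for each $x\in S$ a common neighbour $w_x$ of $S\setminus\{x\}$ at distance $k-1$ from $z$.
Any two of the $w_x$ share a neighbour in $S$, so they all have a common neighbour $z'$ at distance $k-2$ from $z$.
Now apply Definition~\ref{def:helly} to $S\cup\{z'\}$.

(ii) We use induction on $|X|$.
Fix $z\in X$. Among the nodes of colour $s$ that meet the constraints of $X\setminus\{z\}$, let $v$ be closest to $z$, and suppose that $d(v,z)>r(z)$.
By parity, $d(v,z)\ge r(z)+2$.
By (i), the set $S$ of neighbours of $v$ in $I(v,z)$ has a common neighbour $v'$ with $d(v',z)=d(v,z)-2$.

Consider any $x\in X\setminus\{z\}$. If $d(v,x)\le r(x)-2$, then $d(v',x)\le r(x)$.
Otherwise $d(v,x)=r(x)$, and so $v\notin I(x,z)$.
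A median of $v,x,z$ then differs from $v$, so some node of $S$ is at distance $r(x)-1$ from $x$. Again $d(v',x)\le r(x)$.
This contradicts the choice of $v$.
\end{proof}

Consider the polyhedron
\[
P=\{f\in\mathbb R^V: f(x)+f(y)\ge d(x,y)\ \text{ for all } x,y\in V\},
\]
where $x=y$ is allowed. It contains the functions $h_v=d(v,\cdot)$.
Call $x$ and $y$ \emph{partners} for $f$ if their constraint is tight.
The \emph{tight span} $\tspan$~\cite{I64,D84} is the set of coordinatewise minimal points of $P$.
Equivalently, it is the set of $f\in P$ for which every node has a partner, and it is the union of the bounded faces of $P$.
We will use the theorem of Dress~\cite{D84} that there is a map $R:P\to\tspan$ that fixes $\tspan$ pointwise and is $1$-Lipschitz for $\|\cdot\|_\infty$.

\begin{lemma}\label{lem:vertices}
Every vertex of $P$ is of the form $h_v$.
\end{lemma}
\begin{proof}
Let $f$ be a vertex not of this form. Since $f$ is minimal, no $v$ has $h_v\le f$. In particular $f>0$, because $f(v)=0$ would imply $h_v\le f$.
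So the graph joining partners has no loops.
Each of its components contains an odd cycle, as otherwise we could perturb $f$ in both directions.
For $x$ on such a cycle, $2f(x)$ is an alternating sum of the distances around the cycle, and this is even because $G$ is bipartite.
It follows that $f$ is integral.

Let $X_s=\{x:f(x)\equiv\chi(x)+s \pmod 2\}$ for $s\in\{0,1\}$.
A constraint between $X_0$ and $X_1$ has odd slack, and hence slack at least one.
Fix $s$, and let $r$ equal $f$ on $X_s$ and $f+1$ on $X_{1-s}$.
Let $A_s$ be the set of nodes $v$ of colour $s$ with $h_v\le r$.
It is nonempty by Lemma~\ref{lem:helly}(ii), so $r\ne f$, that is, $X_{1-s}\neq\emptyset$.

For any one $x\in X_{1-s}$, the hypotheses of Lemma~\ref{lem:helly}(ii) still hold if $r(x)$ is lowered to $f(x)-1$.
So some $v_x\in A_s$ has $d(v_x,x)\le f(x)-1$.
If $x,y\in X_{1-s}$ are partners, then $v_x\ne v_y$.
Since $X_{1-s}$ contains an odd cycle of partners, $|A_s|\ge3$.

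Finally, if $v\in A_s$ has partner $x$, then $f(v)=d(v,x)-f(x)\le1$.
A node of $A_0$ and a node of $A_1$ are therefore within distance two, and having different colours they are adjacent. This gives a $K_{3,3}$.
\end{proof}

\begin{lemma}\label{lem:faces}
If $\{h_v:v\in C\}$ is the vertex set of a bounded face of $P$, then either $|C|\le3$ or $C$ is a $4$-cycle of $G$.
\end{lemma}
\begin{proof}
Take partners for a relative interior point of the face.
This gives, for every $x\in V$, a node $x'$ with $C\subseteq I(x,x')$.
It is enough to show that $C$ has diameter at most two, and has at most two nodes of each colour.

Suppose that $u,w\in C$ are at distance $k\ge3$, and let $S$ be the set of neighbours of $w$ in $I(u,w)$.
By Lemma~\ref{lem:helly}(i), $S$ has a common neighbour at distance $k-2$ from $u$.
Let $x$ be the neighbour of $u$ on a shortest path to that node.
Then $d(x,w)=k-1$, and $x$ is within distance $k-2$ of all of $S$.
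With $l=d(x,x')$, we have $d(u,x')=l-1$ and $d(w,x')=l-k+1$.
A median of $u,w,x'$ thus lies in $S$, at distance $l-k$ from $x'$.
So $l\le(k-2)+(l-k)$, which is impossible.

Suppose next that $a_1,a_2,a_3\in C$ are distinct and have the same colour.
They are pairwise at distance two, so they have a common neighbour $x$.
All three are at distance $d(x,x')-1$ from $x'$, so Lemma~\ref{lem:helly}(i) provides a second common neighbour $y$.
Likewise $a_2$ and $a_3$ are at distance $d(a_1,a_1')-2$ from $a_1'$.
They have a common neighbour $z_1$ that is closer still to $a_1'$, and is therefore not adjacent to $a_1$.
Define $z_2$ and $z_3$ similarly.
The five nodes $x,y,z_1,z_2,z_3$ are pairwise at distance two, so they have a common neighbour $a_0$.
It differs from each $a_i$, since it is adjacent to $z_i$.
Now $\{a_0,a_2,a_3\}$ and $\{x,y,z_1\}$ span a $K_{3,3}$.
\end{proof}

So every bounded face is a simplex or a quadrilateral, and a quadrilateral lies in no larger bounded face.
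Cutting each quadrilateral along a diagonal yields a triangulation of $\tspan$ with vertices $h_v$.
The barycentric coordinates of $f\in\tspan$ then form a probability distribution $\mu_f$ on $V$ with $f=\sum_v\mu_f(v)h_v$.
For $f=h_v$ it is the point mass at $v$.
Let $\emd(\mu,\nu)$ denote the earthmover distance, that is, the least expected distance under a coupling of $\mu$ and $\nu$.

\begin{lemma}\label{lem:emd}
For all $f,g\in P$, we have $\emd(\mu_{R(f)},\mu_{R(g)})\le\|f-g\|_\infty$.
\end{lemma}
\begin{proof}
First let $f,g\in\tspan$ be distinct points of one simplex, and put $\sigma=\mu_f-\mu_g$.
We must move mass from the positive entries of $\sigma$ to the negative ones.
If $\sigma$ has only one positive or only one negative entry, at $v$ say, then doing so directly costs $|f(v)-g(v)|$.

Otherwise the simplex is a tetrahedron on a $4$-cycle $v_1v_2v_3v_4$, and $\sigma$ has two entries of each sign. Up to symmetry there are two cases.
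\begin{compactenum}[(i)]
\item The positive entries are at $v_1$ and $v_2$.
By symmetry, assume that $\sigma(v_1)\ge|\sigma(v_4)|$.
Supply $v_4$ from $v_1$, and send all remaining excess to $v_3$.
Each move increases the distance from $v_1$ by its own length, so the cost is $g(v_1)-f(v_1)$.
\item The positive entries are at $v_1$ and $v_3$.
The cost is then $\sigma(v_1)+\sigma(v_3)$.
By affine independence, some node $x$ has $d(x,v_1)+d(x,v_3)\ne d(x,v_2)+d(x,v_4)$.
Distances from $x$ change by exactly one along each edge, so they must alternate between two consecutive values around the cycle.
Hence the cost equals $|f(x)-g(x)|$.
\end{compactenum}

For general $f,g\in P$, consider the image under $R$ of the segment from $f$ to $g$.
Starting at $R(f)$, repeatedly jump to the last point of this curve that shares a simplex with the current one.
Simplices are closed and finite in number, so each jump makes progress. No simplex is used twice, so we reach $R(g)$.
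As $R$ is $1$-Lipschitz, the jumps have total length at most $\|f-g\|_\infty$.
The triangle inequality for $\emd$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
We already know that $\lambda(d)\le\DYN\le\tau(d)$.
By linear programming duality, there are lengths $y\ge0$ on $E(T)$ with $b\cdot y=\lambda(d)$, whose path lengths satisfy $y(i,j)\ge d(i,j)$ for all $i,j\in W$.
For $w\in V(T)$, define
\[
f_w(x)=\min_{i\in W}\bigl(y(w,i)+d(i,x)\bigr).
\]
By the triangle inequality, $f_w\in P$, and $f_i=h_i$ for each terminal $i$, and $\|f_v-f_w\|_\infty\le y(vw)$ for each edge $vw$ of $T$.

Assign to $w$ the distribution $\mu_{R(f_w)}$.
By Lemma~\ref{lem:emd}, the distributions at the ends of an edge $vw$ have a coupling of expected distance at most $y(vw)$.
Since $T$ is a tree, all these couplings can be realized at once, by sampling outwards from a root.
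The result is a random placement of expected cost at most $b\cdot y=\lambda(d)$.
\end{proof}

\paragraph*{General modular networks}

Proposition~\ref{prop:single} gives each hub a position in each orbit graph, but no single node of $G$ need project to all of these positions.
For tree networks, Olver~\cite{O14} resolves this by uncrossing minimum cuts.
We use a random interpolation between two placements instead, and uncross with medians in place of intersections and unions.
This step needs neither the Helly property nor the fact that $T$ is a tree.

\begin{theorem}\label{thm:additive}
Let $d$ be a modular semimetric on a finite set $V$.
\begin{compactenum}[(i)]
\item If $d=\alpha+\beta$ for semimetrics $\alpha$ and $\beta$, then there is a random map $m:V\times V\to V$ with $m(p,p)=p$ and
\[
\Exp\,d\bigl(m(p,q),m(p',q')\bigr)\le\alpha(p,p')+\beta(q,q')\qquad\text{for all } p,p',q,q'\in V.
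\]
\item If $d=\rho_1+\dots+\rho_n$ for semimetrics $\rho_k$, then $\tau(d)=\sum_k\tau(\rho_k)$.
This remains true when $T^b$ is replaced by any capacitated graph with some nodes designated as terminals.
\end{compactenum}
\end{theorem}
\begin{proof}
(i) Choose $\theta$ uniformly from $[0,1]$, and let $m(p,q)$ be a point $x\in I(p,q)$ minimizing
\[
\theta\,\alpha(p,x)+(1-\theta)\,\beta(q,x).
\]
Ties are broken in a fixed way, with $m(p,p)=p$.
The minimum value is a continuous, piecewise linear function of $\theta$ that vanishes at $0$ and at $1$.
Away from its breakpoints, its derivative is
\[
\alpha(p,m(p,q))-\beta(q,m(p,q))=\alpha(p,q)-d(q,m(p,q)),
\]
by~\eqref{eq:between}. Integrating over $\theta$ gives
\begin{equation}\label{eq:mean}
\Exp\,d(q,m(p,q))=\alpha(p,q).
\end{equation}

Suppose first that $q'=q$ and $p\in I(p',q)$, so that $I(p,q)\subseteq I(p',q)$.
Put $x=m(p,q)$ and $x'=m(p',q)$.
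By~\eqref{eq:between}, these points minimize the same function
\[
L(z)=(1-\theta)\,\beta(q,z)-\theta\,\alpha(q,z),
\]
over $I(p,q)$ and over $I(p',q)$ respectively.
Let $y$ be a median of $x,x',q$, and let $y'$ be a median of $x,x',p'$.
Then $y\in I(x,q)\subseteq I(p,q)$ and $y'\in I(p',x')\subseteq I(p',q)$.
For $\rho\in\{\alpha,\beta\}$, the median property and~\eqref{eq:between} give
\begin{align}
2\rho(q,y)&=\rho(q,x)+\rho(q,x')-\rho(x,x'),\label{eq:meet}\\
2\rho(q,y')&=\rho(q,x)+\rho(q,x')+\rho(x,x').\notag
\end{align}
For the second line, start from the analogue of the first at $p'$, and substitute $\rho(p',z)=\rho(p',q)-\rho(q,z)$ for $z\in\{x,x',y'\}$.
It follows that
\[
L(y)+L(y')=L(x)+L(x').
\]
Since $L(y)\ge L(x)$ and $L(y')\ge L(x')$, we must have $L(y)=L(x)$.

For all but finitely many $\theta$, two points have the same value of $L$ only if they agree in both $\alpha(q,\cdot)$ and $\beta(q,\cdot)$.
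So $d(q,y)=d(q,x)$ almost surely.
Adding the two instances of~\eqref{eq:meet} then shows that $d(x,x')=d(q,x')-d(q,x)$. By~\eqref{eq:mean},
\[
\Exp\,d(x,x')=\alpha(p',q)-\alpha(p,q)=\alpha(p,p').
\]

For arbitrary $p$ and $p'$, let $p''$ be a median of $p,p',q$. Applying the above twice,
\[
\Exp\,d\bigl(m(p,q),m(p',q)\bigr)\le\alpha(p,p'')+\alpha(p'',p')=\alpha(p,p').
\]
Exchanging the roles of $(\alpha,p,\theta)$ and $(\beta,q,1-\theta)$ gives $\Exp\,d(m(p',q),m(p',q'))\le\beta(q,q')$, and (i) follows.

(ii) Clearly $\tau(\alpha+\beta)\ge\tau(\alpha)+\tau(\beta)$.
If $\phi$ and $\psi$ are optimal placements for $\alpha$ and $\beta$, then $w\mapsto m(\phi(w),\psi(w))$ is a random placement whose expected cost under $d$ is at most $\tau(\alpha)+\tau(\beta)$.
This settles $n=2$.
By~\eqref{eq:between}, a summand of a modular semimetric is modular, so the general case follows by induction.
\end{proof}

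Now assume (c).
We apply in turn Theorem~\ref{thm:additive} to the decomposition $d=\sum_Qc_Qd_Q$, Proposition~\ref{prop:single} to each $G_Q$, and Lemma~\ref{lem:dual}. This yields
\begin{equation}\label{eq:collapse}
\HH\le\tau(d)=\sum_Qc_Q\,\tau(d_Q)=\sum_Qc_Q\,\lambda(d_Q)\le\DYN ,
\end{equation}
which proves (b).

\paragraph*{The converse}

For $X\subseteq V$ with $|X|\ge3$, let $\hose_X$ be the hose universe with one terminal of capacity $1$ at each node of $X$.
We first show that an oblivious routing can meet the bound $\lambda(d)$ only for structural reasons.

\begin{lemma}\label{lem:rigid}
Suppose that $\MPR=\lambda(d)$ for the universe $\hose_X$.
\begin{compactenum}[(i)]
\item If $|X|=3$, then $X$ has a median.
\item If $G$ is bipartite with unit costs, and the nodes of $X$ are pairwise at distance two, then $X$ has a common neighbour.
\item If $G$ is bipartite with unit costs, then $X$ is not the node set of a $K_{3,3}$.
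\end{compactenum}
\end{lemma}
\begin{proof}
Take an optimal oblivious solution $(x,u)$, and dualize the capacity constraint of each edge, as in~\cite{HKS07}.
This gives vectors $y_i\in\Rplus^E$ for $i\in X$, with $y_i+y_j\ge x_{ij}$ and $\sum_iy_i\le u$.
If $D\in\hose_X$ attains $\lambda(d)$, then
\[
\lambda(d)=\sum_{\{i,j\}}D_{ij}\,d(i,j)\le\sum_{\{i,j\}}D_{ij}\;c\cdot(y_i+y_j)\le\sum_ic\cdot y_i\le\MPR ,
\]
and equality holds throughout. Since $c>0$, we conclude that
\begin{equation}\label{eq:exact}
y_i+y_j\text{ is a convex combination of shortest $i$-$j$ paths whenever } D_{ij}>0.
\end{equation}

(i) Let $X=\{1,2,3\}$.
Any semimetric $\rho$ on $X$ can be written as $\rho(i,j)=t_i+t_j$ with $t\ge0$. So $D\equiv\frac12$ attains $\lambda(\rho)$, and
\begin{equation}\label{eq:perimeter}
\lambda(\rho)=\tfrac12\bigl(\rho(1,2)+\rho(1,3)+\rho(2,3)\bigr).
\end{equation}
By~\eqref{eq:exact}, each edge in the support of $y_1$ has both ends in $A=I(1,2)\cap I(1,3)$.
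Each edge in the support of $y_2$ has both ends in $B=I(1,2)\cap I(2,3)$.
Together these edges contain a path from $1\in A$ to $2\in B$.
So $A$ and $B$ share a node, and this node is a median.

(ii) The total demand in any pattern is at most $|X|/2$, so $D\equiv1/(|X|-1)$ attains $\lambda(d)$.
By~\eqref{eq:exact}, an edge in the support of $y_i$ lies on a two-edge $i$-$j$ path for every $j\in X\setminus\{i\}$.
It has only one end in the colour class of $X$, and as $|X|\ge3$ this end must be $i$.
Using~\eqref{eq:exact} again, there is a probability distribution $\pi$ on the common neighbours of $X$ such that each $y_i$ puts weight $\pi(w)$ on the edge $iw$, and nothing elsewhere.
In particular, a common neighbour exists.

(iii) Suppose that $X$ spans a $K_{3,3}$ with sides $\{p_1,p_2,p_3\}$ and $\{q_1,q_2,q_3\}$.
Demand $\frac12$ on each of the six pairs within a side attains $\lambda(d)=6$.
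The argument of (ii) applies to each side, and gives distributions $\pi$ for the $p_i$ and $\pi'$ for the $q_i$.
All edges in the support of $y_{p_i}+y_{q_i}$ are incident with $p_i$ or $q_i$.
As $G$ has no triangles, the unit flow from $p_i$ to $q_i$ must use the direct edge.
Hence $\pi(q_i)+\pi'(p_i)\ge1$ for $i=1,2,3$. But these three quantities sum to at most $2$.
\end{proof}

Now assume (a), and fix $X$.
We enlarge $\hose_X$ with background traffic.
For each pair of nodes $\{v,w\}$, add two new terminals, at $v$ and at $w$, which may exchange up to one unit with each other and nothing with any other terminal.
This is again a tree universe: join the two terminals by unit edges to a new internal node, and join that node to the centre of the star by an edge of capacity zero.
We mark quantities for the enlarged universe with a plus; unmarked ones refer to $\hose_X$.

Write $|\rho|=\sum_{\{v,w\}\subseteq V}\rho(v,w)$.
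The new demands vary independently of the old ones, so
\[
\lambda^+(\rho)=\lambda(\rho)+|\rho|\qquad\text{and}\qquad\MPR^+=\MPR+|d| .
\]
By (a) and Lemma~\ref{lem:dual}, there are semimetrics $\rho_k$ with $\sum_k\rho_k\le d$ and
\[
\sum_k\lambda(\rho_k)+\sum_k|\rho_k|=\MPR+|d| .
\]
The first sum is at most $\DYN\le\MPR$, and the second is at most $|d|$. Therefore
\begin{equation}\label{eq:forced}
\sum_k\rho_k=d\qquad\text{and}\qquad\MPR=\sum_k\lambda(\rho_k).
\end{equation}

When $|X|=3$, the function $\lambda$ is linear by~\eqref{eq:perimeter}, so~\eqref{eq:forced} says that $\MPR=\lambda(d)$.
By Lemma~\ref{lem:rigid}(i), $d$ is modular.

Return to an arbitrary $X$.
By~\eqref{eq:forced} each $\rho_k$ is a summand of $d$.
By Lemma~\ref{lem:orbits}(iii) it is a nonnegative combination of the $d_Q$, and the coefficients of $d_Q$ sum over $k$ to $c_Q$.
Subadditivity of $\lambda$ gives
\[
\MPR\le\sum_Qc_Q\,\lambda(d_Q).
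\]
On the other hand, let $u$ be the capacity vector of an optimal oblivious solution, so that $\MPR=\sum_Qc_Q\,u(Q)$.
Contracting the edges outside $Q$ turns this solution into an oblivious solution on $G_Q$ of cost $u(Q)$.
Every such solution costs at least $\lambda(d_Q)$.
So the optimal oblivious cost on $G_Q$ equals $\lambda(d_Q)$, for every orbit $Q$.

Any set of three or more nodes of $G_Q$ is the one-to-one image of some $X$.
Parts (ii) and (iii) of Lemma~\ref{lem:rigid}, applied to $G_Q$, now show that $G_Q$ is bipartite Helly and has no $K_{3,3}$. This proves (c).

\medskip

It remains to test (c) in polynomial time.
Checking modularity, computing the orbit graphs and searching them for $K_{3,3}$ can all be done by enumeration.
Definition~\ref{def:helly} asks that the open neighbourhoods have the Helly property.
By a theorem of Berge and Duchet~\cite{BD75}, a set family has this property if and only if, for every three points, the members containing at least two of them have a common point.
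This completes the proof of Theorem~\ref{thm:main}.

\section{Connection to the VPN Conjecture}

Goyal et al.~\cite{GOS13} proved the VPN Conjecture. Combined with~\cite{GKK01}, it says that for hose universes a single hub gives an optimal single-path oblivious routing, on every network.
The \emph{Generalized VPN Conjecture} of~\cite{OS10} is the corresponding statement for tree universes, namely that $\SPR=\HH$.
On the networks of Theorem~\ref{thm:main}, we obtain it in a stronger form.

\begin{corollary}\label{cor:gvpn}
Suppose that $(G,c)$ satisfies condition (c).
For every tree universe $\universe(T^b)$, a cheapest $T$-hubbing is optimal for single-path, multipath and dynamic routing, so all three problems can be solved in polynomial time.
Moreover, on each orbit it uses the least total capacity of any feasible solution.
\end{corollary}
\begin{proof}
The first statement is~\eqref{eq:collapse}.
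Any feasible $u$ has $u(Q)=\sum_eu(e)d_Q(e)\ge\lambda(d_Q)$ for each orbit $Q$.
A solution of cost $\sum_Qc_Q\lambda(d_Q)$ must meet all of these bounds with equality.
\end{proof}

In a tree network the orbits are single edges, and the last statement is the theorem of Olver~\cite{O14} from which we started.

One might guess that the hose model alone already singles out the networks of Theorem~\ref{thm:main}. It does not, so the background traffic in our proof was needed.

\begin{proposition}\label{prop:hose}
There is a network with $24$ nodes and unit costs on which a single hub is as cheap as dynamic routing for every hose universe, but on which $\DYN<\MPR$ for some tree universe.
\end{proposition}
\begin{proof}
Call a network \emph{hose-exact} if $\DYN=\tau(d)$ whenever $T$ is a star.
By~\eqref{eq:collapse}, condition (c) implies this.
A set $A\subseteq V$ is \emph{gated} if each $x\in V$ has a \emph{gate} $g(x)\in A$, lying in $I(x,a)$ for all $a\in A$.

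We claim that if $V=A\cup B$, where $A$ and $B$ are gated and induce hose-exact networks, then $G$ is hose-exact.
Given hose capacities $b_i$, we may assume that at most half of their total lies outside $A$.
Let $t(x)=d(x,g(x))$.
We have $t(x)+d(g(x),g(y))=d(x,g(y))\le d(x,y)+t(y)$, and so by symmetry
\[
d(g(x),g(y))+|t(x)-t(y)|\le d(x,y).
\]
Move each terminal to its gate, and let $z\in A$ be an optimal hub for the resulting instance on $A$.
Pull back along $g$ an optimal family of semimetrics for that instance, and add to it $\rho_0(x,y)=|t(x)-t(y)|$.
The terminals outside $A$ can all be saturated by traffic to terminals inside $A$, so $\lambda(\rho_0)\ge\sum_ib_it(i)$.
Lemma~\ref{lem:dual} now gives
\[
\DYN\ge\sum_ib_i\,d(g(i),z)+\sum_ib_i\,t(i)=\sum_ib_i\,d(i,z)\ge\tau(d),
\]
which proves the claim.

Let $J$ be the $3\times3$ grid with three of its four corners duplicated, each copy having the same two neighbours as the original.
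Duplicating a node preserves modularity.
The four side midpoints are all adjacent to the centre. Corners that are pairwise at distance two share a midpoint, which is also adjacent to the centre.
So $J$ is bipartite Helly.
It has no $K_{3,3}$, since corners have degree two.
It has a single orbit, because each duplicated corner creates a $K_{2,3}$, and all edges of a $K_{2,3}$ lie in one orbit.
Thus $J$ satisfies (c). The square at its fourth corner is gated.

Take the $3$-cube, and glue a copy of $J$ along this square onto each of two adjacent faces.
When two graphs are glued along a subgraph that is gated in both, both are gated in the result.
Two applications of the claim show that our graph is hose-exact.

The copies of $J$ merge the three orbits of the cube, so the graph is its own orbit graph.
The four even corners of the cube are pairwise at distance two and have no common neighbour.
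So (c) fails, and by Theorem~\ref{thm:main} so does (a).
\end{proof}

We do not know a characterization of the hose-exact networks, or whether they can be recognized in polynomial time.

\end{document}
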